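# The Price of Two-Stage Learning-to-Defer under End-to-End Attacks: Sharp Bounds and a Convex Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage Learning-to-Defer (L2D) trains a model without reference to the experts, freezes it, and then learns a rejector. On clean data and with unrestricted hypotheses, this loses nothing against joint training. We determine what it loses when an attacker perturbs the input of both the model and the rejector. Let the jointly trained benchmark face a radius $\Gamma\ge1$ times as large. The best possible risk ratio is exactly $1+1/\lfloor\Gamma/2\rfloor$ if the experts see the clean input, and exactly $1+1/\lfloor(\Gamma+1)/4\rfloor$ if they are attacked too. Ordinary adversarial training attains both values, for every loss, norm and number of experts. At equal radii, the ratio is unbounded already for binary classification with two experts. For classification with one clean-input expert of cost at most $\bar c$, however, it is exactly $\max\{1,2\bar c\}$. When $\bar c\le1/2$, two convex minimizations give a system that is Bayes-consistent under attack, for any number of classes. None of our bounds contains a minimizability gap.

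## 1 Introduction

An L2D system sends each query either to a model or to one of several experts (Madras et al., 2018). The two-stage design is attractive because one model can be trained once and reused as experts and fees change (Narasimhan et al., 2022; Mao et al., 2023).

Montreuil et al. (2025a) initiated the study of attacks on such systems. They attack and defend the rejector, on the grounds that each agent can be hardened offline. Their $(\mathcal R,\mathcal G)$-consistency bound accordingly has one term for the rejector and one for the model, which is evaluated on the clean input.

In deployment, the model usually receives the same perturbed input as the rejector. A robust model must decide which of several overlapping examples to give up, and the right choice depends on which of them an expert could rescue. It is therefore unclear whether any model hardened offline can be completed to a good robust system.

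We settle this question in three steps.

1. **Offline hardening can fail completely.** On a binary task, every model has a pair of experts for which its two-stage risk is at least $1/8$, while joint training has risk arbitrarily close to zero (Theorem 4.3).
2. **We find the exact price of two-stage training** at every ratio of radii. The upper bound covers classification, regression and multi-task losses. No first stage that ignores the experts has a better guarantee than ordinary adversarial training (Corollary 5.3).
3. **We give a convex, Bayes-consistent algorithm** for multiclass deferral to one expert of cost at most $1/2$ (Corollary 5.7). The threshold $1/2$ is sharp, and cross-entropy cannot replace the margin loss that the algorithm uses (Section 5.3).

## 2 Related Works

**Learning-to-Defer.** Mozannar and Sontag (2020) gave a consistent surrogate for joint training, and Mao et al. (2023) for two-stage training. Charusaie et al. (2022) separated the two designs when the model has limited capacity. Our separations hold for unrestricted models and are caused by the attack alone. Montreuil et al. (2025a,b) proved adversarial consistency bounds within each design, up to minimizability gaps. Those bounds do not compare the designs when the model is attacked. Attacks on deferral have also been demonstrated in multimodal cascades (Liu et al., 2026).

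**Adversarial Robustness.** Under attack, calibration does not imply consistency (Awasthi et al., 2021), and convex margin losses are inconsistent for binary classification (Meunier et al., 2022; Frank and Niles-Weed, 2023). Shah et al. (2024) proved a negative calibration result for convex surrogates with a reject option and linear hypotheses. Benchmarks at a larger radius appear in tolerant robust learning (Ashtiani et al., 2023). To our knowledge, Corollary 5.7 is the first distribution-free, gap-free consistency bound for a convex method in adversarial multiclass deferral.

**Techniques.** Theorem 5.1 uses the shifting idea of Hochbaum and Maass (1985) and Baker (1994). Theorem 5.5 is inspired by persistency for vertex cover (Nemhauser and Trotter, 1975) and its $k$-submodular form (Iwata et al., 2016). On clean data, Ramaswamy et al. (2018) linked the loss of Crammer and Singer (2001) to abstention at cost $1/2$. Lemma 5.6 is a coarea identity of the kind used by Bungert et al. (2023). Conflict graphs were used to study adversarial risk by Dai et al. (2023) and Gnecco Heredia et al. (2025). Asking one model to serve all later objectives is in the spirit of omniprediction (Gopalan et al., 2022).

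## 3 Preliminaries

**Tasks.** A *task* consists of:

- an input space $\mathcal X=\mathbb R^d$ with a norm, and an attack radius $\gamma>0$;
- a distribution $\mathcal D$ of examples $z=(x,y)$;
- a Borel loss $\psi(a,y)\in[0,\infty)$ for the prediction $a$.

Targets and predictions lie in standard Borel spaces, so they may be labels, real values or pairs of both. We write $B_\rho(x)$ for the open ball of radius $\rho$.

**Agents.** A *model* $g$ is a Borel map from inputs to predictions. A *rejector* is a Borel map $r:\mathcal X\to\{0,1,\dots,J\}$, where $0$ selects the model. A *pool* is a list of Borel costs $c_j(x',z)\in[0,\infty)$ for $j\in[J]$. The cost $c_j(x',z)$, which includes any fee, is paid when $z$ is presented as $x'$ and sent to expert $j$.

A pool is *shielded* if $c_j(x',z)=c_j(z)$. This is the setting of Montreuil et al. (2025a), in which experts answer on the clean input. A pool without this restriction is *exposed*.

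**Measurability.** Suprema of Borel functions over balls are universally measurable. Expectations are taken in the completed measures.

## 4 End-to-End Attacks on L2D

**Motivation.** The attacker may redirect the query, mislead the model, or do both with a single perturbation.

**Definition 4.1 (End-to-End Risk).** Let

$$
\ell_\rho(g,r,z)=\sup_{x'\in B_\rho(x)}\Big[\psi(g(x'),y)\,1_{r(x')=0}+\sum_{j=1}^J c_j(x',z)\,1_{r(x')=j}\Big],
\qquad R_\rho(g,r)=\mathbb E\,\ell_\rho(g,r,z).
$$

The best risk with $g$ frozen is $R_\rho(g)=\inf_r R_\rho(g,r)$, and the joint Bayes risk is $R^*_\rho=\inf_g R_\rho(g)$. The risk of the model alone and its excess are

$$
L(g)=\mathbb E\sup_{x'\in B_\gamma(x)}\psi(g(x'),y),\qquad \Delta(g)=L(g)-\inf_{g'}L(g').
$$

By *ordinary adversarial training* we mean minimizing $L$.

For worst-case losses, minimizability gaps need not vanish even over all Borel functions. Take two agents and two equally likely examples with overlapping balls. Suppose each example is free under a different agent and costs $1$ under the other. The pointwise optimum is $0$, but every rejector pays at least $1/2$. We therefore compare directly with $R^*$.

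**Definition 4.2 (Price of Two-Stage Training).** For $\Gamma\ge1$, the *price* is the infimum of all $\alpha$ with the following property. For every task with $\inf L<\infty$ and every $\varepsilon>0$, there is one model $g$ such that

$$
R_\gamma(g)\le\alpha R^*_{\Gamma\gamma}+\varepsilon\qquad\text{for every pool.}
$$

We write $\alpha_{\rm sh}(\Gamma)$ for shielded pools and $\alpha_{\rm ex}(\Gamma)$ for exposed pools.

The model may depend on the task and on $\Gamma$ in any way. Without an attack the price would be $1$, because a model that minimizes the conditional risk at every input is best for every pool.

**Failure of offline hardening.** Under attack, two experts are enough to break this, however small their costs.

**Theorem 4.3 (No Model Serves Every Pool).** *Let $1\le\Gamma<2$, $\bar c\in(0,1]$ and $N\ge1$. There is a finitely supported binary task, with the $0$–$1$ loss and the $\ell_\infty$ norm, on which every model $g$ has a pool of two shielded experts with costs in $\{0,\bar c\}$ such that*

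$$
R_\gamma(g)\ge\frac{\bar c}{8},\qquad R^*_{\Gamma\gamma}\le\frac1{2N}.
$$

*On another such task, the same holds with one exposed expert.*

The proof is in Appendix A.

## 5 Adversarially Consistent Two-Stage Training

### 5.1 The Exact Price

The failure in Theorem 4.3 disappears once the benchmark faces twice the radius, or three times the radius for exposed pools.

**Theorem 5.1 (Guarantees for Ordinary Adversarial Training).** *For every task, every model $g$ with $L(g)<\infty$ and every integer $k\ge1$,*

$$
R_\gamma(g)\le\Big(1+\frac1k\Big)R^*_{2k\gamma}+\Delta(g)\qquad\text{for every shielded pool,}
$$

$$
R_\gamma(g)\le\Big(1+\frac1k\Big)R^*_{(4k-1)\gamma}+\Delta(g)\qquad\text{for every exposed pool.}
$$

The proof, in Appendix B, exchanges parts of $g$ with parts of a jointly trained system. The exchange produces both a rejector for $g$ and a competing model. Their two losses exceed the two original losses only on one shell of inputs, and there are $k$ disjoint shells to choose from.

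For a trained rejector $r$, one adds its own excess $R_\gamma(g,r)-R_\gamma(g)$. This gives an end-to-end $(\mathcal R,\mathcal G)$ bound whose constants do not depend on the dimension, the loss or $J$.

One might hope to do better by training at another radius or with another objective. The next theorem rules out every such choice.

**Theorem 5.2 (Lower Bound for Every First Stage).** *Let $k\ge0$ be an integer, $\varepsilon\in(0,1)$, and $K\ge(k+1)/\varepsilon^2$ an integer. Assume $1\le\Gamma<2k+2$ in the shielded case, or $1\le\Gamma<4k+3$ in the exposed case. There are a finitely supported task in $(\mathbb R^K,\ell_\infty)$ and $K$ pools of one expert each such that:*

1. *every pool has $R^*_{\Gamma\gamma}\le\dfrac{k+\varepsilon}{K(k+1)}$;*
2. *for every model $g$, the average of $R_\gamma(g)$ over the pools is at least $\dfrac{1-\varepsilon}{K}$.*

Appendix C gives the construction, whose loss is the top-$(K-1)$ error. Since the second claim concerns an average over fixed pools, it also applies to randomized training.

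**Corollary 5.3 (Exact Price).** *For every $\Gamma\ge1$, with $1/0=\infty$,*

$$
\boxed{\;\alpha_{\rm sh}(\Gamma)=1+\frac1{\lfloor\Gamma/2\rfloor},\qquad
\alpha_{\rm ex}(\Gamma)=1+\frac1{\lfloor(\Gamma+1)/4\rfloor}.\;}
$$

*Proof.* Let $k$ be the relevant floor. For $k\ge1$, the upper bound follows from Theorem 5.1, since $R^*_\rho$ is nondecreasing in $\rho$. Theorem 5.2 shows that the price is at least $(1-\varepsilon)(k+1)/(k+\varepsilon)$. Let $\varepsilon\to0$. ∎

### 5.2 A Convex Algorithm at Equal Radii

We now take $\Gamma=1$ and one shielded expert with $c(z)\le\bar c$. Labels and predictions lie in $[K]$, with $K\ge2$. A loss is *separated* if $\psi(y,y)=0$ and $\psi(a,y)\ge1$ for $a\ne y$. The $0$–$1$, ordinal and Hamming losses are examples.

For the $0$–$1$ loss, suppose the expert charges $\beta$ and errs with probability $e(z)$, using randomness hidden from the attacker. Then $c(z)=e(z)+\beta$.

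**Definition 5.4 (Model Surrogate).** Let $\phi:\mathbb R\to[0,\infty)$ be convex and nonincreasing. For Borel scores $s:\mathcal X\to\mathbb R^K$, set

$$
\mathcal E_\phi(s)=\mathbb E\sup_{x'\in B_\gamma(x)}\phi\Big(s_y(x')-\max_{a\ne y}s_a(x')\Big),\qquad \mathcal E_\phi^*=\inf_s\mathcal E_\phi(s).
$$

The associated model is $g_s=\arg\max_a s_a$, with any Borel tie-breaking rule.

This objective is convex in $s$. It involves neither the expert nor $\psi$.

**Theorem 5.5 (Consistency Bound for the First Stage).** *Suppose $0<\lambda_-\le-\phi'\le\lambda_+$ almost everywhere on $(-\eta,\eta)$, for some $\eta>0$. For every distribution, norm and separated loss, every shielded expert with $c\le\bar c$, and every $s$ with $\mathcal E_\phi(s)<\infty$,*

$$
R_\gamma(g_s)\le\max\Big\{1,\;\bar c\Big(1+\frac{\lambda_+}{\lambda_-}\Big)\Big\}R^*_\gamma+\frac{\bar c}{\eta\lambda_-}\big(\mathcal E_\phi(s)-\mathcal E^*_\phi\big).
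$$

We prove this in Appendix D. For the hinge $\phi(m)=(1-m)_+$, take $\eta=\lambda_\pm=1$ to obtain

$$
R_\gamma(g_s)\le\max\{1,2\bar c\}\,R^*_\gamma+\bar c\,\big(\mathcal E_\phi(s)-\mathcal E_\phi^*\big).\tag{1}
$$

For the logistic loss $\phi(m)=\log(1+e^{-m})$ and $0<\bar c<1/2$, take $\eta=\log\frac{1-\bar c}{\bar c}$. The two coefficients become $1$ and $1/\eta$, so this smooth loss also has a linear bound.

The second stage has an exact convex form. Given a Borel map $f:\mathcal X\to[0,1]$, let $r_{f,\theta}$ select the model where $f>\theta$ and the expert elsewhere.

**Lemma 5.6 (Rejector Surrogate).** *Fix a model $g$, a separated loss and a shielded expert with $c\le1$. With $\sup\varnothing=0$, define*

$$
\Phi_g(f,z)=\begin{cases}
c(z)\displaystyle\sup_{x'\in B_\gamma(x)}\big(1-f(x')\big)&\text{if }g\equiv y\text{ on }B_\gamma(x),\\[6pt]
c(z)+\displaystyle\int_{c(z)}^\infty\sup\{f(x'):x'\in B_\gamma(x),\ \psi(g(x'),y)>t\}\,dt&\text{otherwise.}
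\end{cases}
$$

*Then $\mathcal F_g(f)=\mathbb E\,\Phi_g(f,z)$ is convex in $f$. For $\theta$ uniform on $(0,1)$,*

$$
\mathbb E_\theta R_\gamma(g,r_{f,\theta})=\mathcal F_g(f),\qquad \mathcal F_g^*:=\inf_f\mathcal F_g(f)=R_\gamma(g).
$$

The proof is in Appendix E. The algorithm has three steps:

1. Minimize the hinge objective $\mathcal E_\phi(s)$ and freeze $g=g_s$.
2. Once the expert and the loss are known, minimize $\mathcal F_g(f)$.
3. Draw $\theta$ once and deploy the deterministic system $(g,r_{f,\theta})$.

The attacker is allowed to know $\theta$. Combining (1) with Lemma 5.6 gives the guarantee.

**Corollary 5.7 (End-to-End Bayes-Consistency).** *If $\bar c\le1/2$, then for every distribution, norm, number of classes and separated loss,*

$$
\mathbb E_\theta R_\gamma(g_s,r_{f,\theta})-R^*_\gamma\;\le\;\bar c\,\big(\mathcal E_\phi(s)-\mathcal E^*_\phi\big)+\big(\mathcal F_{g_s}(f)-\mathcal F^*_{g_s}\big).
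$$

The excess risk is nonnegative for every $\theta$. By Markov's inequality, it tends to zero in probability whenever both surrogate excesses tend to zero.

### 5.3 Sharpness of the Assumptions

By Theorem 4.3, Corollary 5.7 extends neither to two experts nor to an exposed expert. The cost threshold cannot be raised either.

**Proposition 5.8 (The Threshold $1/2$).** *For $\bar c>1/2$ and $N\ge1$, there are a binary $0$–$1$ task and a constant $\varepsilon_0>0$ such that every model $g$ has a shielded expert with costs in $\{0,\bar c\}$ for which*

$$
R_\gamma(g)\ge\max\Big\{\varepsilon_0,\ \frac{2\bar c\,N}{N+4\bar c}\,R^*_\gamma\Big\}.
$$

Together with (1), this shows that the price at $\Gamma=1$ for separated losses and one shielded expert is exactly $\max\{1,2\bar c\}$. The choice of surrogate matters as well.

**Proposition 5.9 (Cross-Entropy Is Not a Consistent First Stage).** *For every constant expert cost $\beta\in(0,1/2]$, there are a three-class $0$–$1$ task and $\varepsilon_0>0$ with the following property. Every $s$ whose adversarial softmax cross-entropy risk is within $\varepsilon_0$ of the infimum satisfies $R_\gamma(g_s)\ge R^*_\gamma+\varepsilon_0$.*

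Both propositions are proved in Appendix F.

## 6 Conclusion

A model hardened offline competes with joint training at the exact ratios of Corollary 5.3, and ordinary adversarial training is an optimal way to obtain it. For classification with one shielded expert of cost at most $1/2$, nothing is lost and both stages can be convex.

These are population results over all Borel functions, and convexity refers to scores rather than network weights. The upper bounds hold in every norm, while the lower bounds use high-dimensional $\ell_\infty$ spaces. Theorem 5.2 also uses expert costs that are large relative to the loss. The price may be smaller in a fixed dimension or for a particular loss.

## Impact Statement

This work is theoretical. It identifies when a robust model can be reused with new experts and when the system needs joint training.

## References

- Ashtiani, Pathak, Urner (2023). Adversarially robust learning with tolerance. *ALT*.
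- Awasthi, Frank, Mao, Mohri, Zhong (2021). Calibration and consistency of adversarial surrogate losses. *NeurIPS*.
- Baker (1994). Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*.
- Bungert, García Trillos, Murray (2023). The geometry of adversarial training in binary classification. *Information and Inference*.
- Charusaie, Mozannar, Sontag, Samadi (2022). Sample efficient learning of predictors that complement humans. *ICML*.
- Crammer, Singer (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*.
- Dai et al. (2023). Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. arXiv:2302.10722.
- Frank, Niles-Weed (2023). The adversarial consistency of surrogate risks for binary classification. arXiv:2305.09956.
- Gnecco Heredia et al. (2025). Unveiling the role of randomization in multiclass adversarial classification: insights from graph theory. *AISTATS*.
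- Gopalan, Kalai, Reingold, Sharan, Wieder (2022). Omnipredictors. *ITCS*.
- Hochbaum, Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*.
- Iwata, Wahlström, Yoshida (2016). Half-integrality, LP-branching, and FPT algorithms. *SIAM J. Comput.*
- Liu, Zeng, Chang, Lin (2026). Forced deferral: manipulating routing decisions in multimodal LLM cascades. arXiv:2606.15308.
- Madras, Pitassi, Zemel (2018). Predict responsibly: improving fairness and accuracy by learning to defer. *NeurIPS*.
- Mao, Mohri, Mohri, Zhong (2023). Two-stage learning to defer with multiple experts. *NeurIPS*.
- Meunier et al. (2022). Towards consistency in adversarial classification. *NeurIPS*.
- Montreuil, Carlier, Ng, Ooi (2025a). Adversarial robustness in two-stage learning-to-defer: algorithms and guarantees. *ICML*; arXiv:2502.01027.
- Montreuil, Yu, Carlier, Ng, Ooi (2025b). Adversarial robustness in one-stage learning-to-defer. arXiv:2510.10988.
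- Mozannar, Sontag (2020). Consistent estimators for learning to defer to an expert. *ICML*.
- Narasimhan et al. (2022). Post-hoc estimators for learning to defer to an expert. *NeurIPS*.
- Nemhauser, Trotter (1975). Vertex packings: structural properties and algorithms. *Math. Programming*.
- Ramaswamy, Tewari, Agarwal (2018). Consistent algorithms for multiclass classification with an abstain option. *Electron. J. Statist.*
- Shah, Chaudhari, Manwani (2024). Towards calibrated losses for adversarial robust reject option classification. *ACML*.

---

## Appendix A. Proof of Theorem 4.3

**Realizing a graph.** Let $H$ be a finite graph with vertex set $V$ and path metric $d_H$, and let $1\le\Gamma<2$. Put $\gamma=1/\Gamma>1/2$, and place each vertex $v$ at

$$
x_v=(\min\{d_H(u,v),2\})_{u\in V}\in\mathbb R^V.
$$

Then $\|x_u-x_v\|_\infty=\min\{d_H(u,v),2\}$. This has two consequences.

- **(G1)** Every clique has a *witness*, meaning a point in the $\gamma$-balls of all its vertices. Indeed, each coordinate varies by at most $1$ over the clique, so we can take the midpoint of each range.
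- **(G2)** Distinct nonadjacent vertices have disjoint $\Gamma\gamma$-balls. Hence the vertices whose $\Gamma\gamma$-balls contain a given point form a clique.

**Two shielded experts.** Take $2N$ disjoint copies of $\{0,1\}^N$. The cubes $C_1^+,\dots,C_N^+$ carry the label $+$, and the cubes $C_1^-,\dots,C_N^-$ carry the label $-$. The distribution is uniform on all $2N2^N$ vertices.

For each $(i,l)\in[N]^2$, choose a bijection between the direction-$l$ edges of $C_i^+$ and the direction-$i$ edges of $C_l^-$. Make each matched pair of edges into a four-vertex clique *of type $(i,l)$*. Let $H$ be the union of these $N^22^{N-1}$ cliques, and fix a witness for each.

Given $g$, at least half of these cliques receive the same label at their witnesses. By symmetry, assume this label is $-$. For some $l$, at least $N2^{N-2}$ of those cliques have a type $(\cdot,l)$. On a positive vertex with coordinates $\xi\in\{0,1\}^N$, set

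$$
c_1=\bar c\,\xi_l,\qquad c_2=\bar c\,(1-\xi_l).
$$

Both experts cost $0$ on negative vertices.

*Two-stage risk.* The two positive vertices of each selected clique differ in coordinate $l$. At its witness, the model is wrong for both, and each expert costs $\bar c$ for one of them. These positive pairs are disjoint. Therefore

$$
R_\gamma(g)\ge\bar c\,\frac{N2^{N-2}}{2N2^N}=\frac{\bar c}8.
$$

*Joint risk.* Use the constant model $+$. Cubes contain no triangles. By (G2), the positive vertices whose $\Gamma\gamma$-balls contain $x'$ therefore form an empty set, a single vertex or a cube edge. If they form a direction-$l$ edge, select the model. Otherwise they agree in coordinate $l$, and we select an expert that is free for them.

Only a negative vertex adjacent to both ends of a direction-$l$ edge of some $C_i^+$ can incur a loss. A vertex of $C^-_{l'}$ lies in exactly one clique of type $(i,l')$, so its neighbors in $C_i^+$ form a single direction-$l'$ edge. This forces $l'=l$. All losses thus occur in $C_l^-$, which has probability $1/(2N)$.

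**One exposed expert.** Let $H$ be the complete bipartite graph on positive vertices $a_1,\dots,a_N$ and negative vertices $b_1,\dots,b_N$, with the uniform distribution. By symmetry and averaging, we may assume that, for some $l$, the model $g$ predicts $-$ at the witnesses of at least $N/2$ edges $a_ib_l$. Set

$$
c(x',z)=\bar c\,1_{x'\in B_\gamma(x_{b_l})}.
$$

Each of those $a_i$ pays at least $\bar c$ under any rejector, so $R_\gamma(g)\ge\bar c/4$. A joint system can predict $+$ on $B_\gamma(x_{b_l})$ and defer elsewhere. By (G2), only $b_l$ then incurs a loss at radius $\Gamma\gamma$. ∎

## Appendix B. Proof of Theorem 5.1

Rescale so that $\gamma=1$. Put $\Gamma=2k$ for shielded pools and $\Gamma=4k-1$ for exposed pools. Fix a system $(g^\circ,r^\circ)$ with finite risk at radius $\Gamma$, and write

$$
v(z)=\ell_\Gamma(g^\circ,r^\circ,z),\qquad u(z)=\sup_{x'\in B_1(x)}\psi(g(x'),y).
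$$

It suffices to prove $R_1(g)\le(1+1/k)\,\mathbb Ev+\Delta(g)$.

Let $P=\{r^\circ=0\}$ and $Q=\mathcal X\setminus P$. If $P$ is empty, use the rejector $r^\circ$. If $Q$ is empty, never defer, which gives risk $L(g)\le L(g^\circ)+\Delta(g)\le\mathbb Ev+\Delta(g)$. Assume from now on that both sets are nonempty.

**Step 1: signed distance.** Put $\delta=\operatorname{dist}(\cdot,P)-\operatorname{dist}(\cdot,Q)$. This function is $1$-Lipschitz on $P$ and on $Q$. For $p\in P$ and $q\in Q$, the segment $[p,q]$ meets $\overline P\cap\overline Q$, so

$$
|\delta(q)-\delta(p)|=\operatorname{dist}(q,P)+\operatorname{dist}(p,Q)\le\|p-q\|.
$$

Hence $|\delta(x')-\delta(x)|<1$ for all $x'\in B_1(x)$.

**Step 2: extending the joint system.** Every $x'$ with $\delta(x')<\Gamma-1$ is at distance less than $\Gamma-1$ from $P$. Enumerate a countable dense subset of $P$, and let $\pi(x')$ be its first point at distance less than $\Gamma-1$ from $x'$. The map $\hat g=g^\circ\circ\pi$ is Borel.

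If $x'\in B_1(x)$, then $\pi(x')\in P\cap B_\Gamma(x)$. Therefore

$$
\psi(\hat g(x'),y)\le v(z)\qquad\text{for }x'\in B_1(x)\text{ with }\delta(x')<\Gamma-1.\tag{2}
$$

For shielded pools, put $t_0=1-\Gamma$. Applying the same construction to $Q$ and $r^\circ$ gives a Borel map $\hat r:\{\delta>t_0\}\to[J]$. For exposed pools, put $t_0=0$ and let $\hat r=r^\circ$ on $\{\delta>0\}\subseteq Q$. In both cases,

$$
c_{\hat r(x')}(x',z)\le v(z)\qquad\text{for }x'\in B_1(x)\text{ with }\delta(x')>t_0.\tag{3}
$$

In the shielded case, (3) uses the fact that an expert's cost does not depend on the point at which it is selected.

**Step 3: the exchange.** Let $T=\{t_0+4i:0\le i<k\}$. In both cases, each $t\in T$ satisfies $t\ge t_0$ and $t+2\le\Gamma-1$. We may therefore define

$$
r_t=\begin{cases}0&\text{on }\{\delta\le t\},\\ \hat r&\text{on }\{\delta>t\},\end{cases}
\qquad
g_t=\begin{cases}\hat g&\text{on }\{\delta<t+2\},\\ g&\text{on }\{\delta\ge t+2\}.\end{cases}
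$$

Write $w_t(z)=\ell_1(g,r_t,z)$ and $u_t(z)=\sup_{x'\in B_1(x)}\psi(g_t(x'),y)$. Step 1, (2) and (3) give the following bounds.

| Position of $x$ | Bound on $w_t$ | Bound on $u_t$ |
|---|---|---|
| $\delta(x)\le t-1$ | $u$ | $v$ |
| $t-1<\delta(x)\le t+1$ | $\max\{u,v\}$ | $v$ |
| $t+1<\delta(x)<t+3$ | $v$ | $\max\{u,v\}$ |
| $\delta(x)\ge t+3$ | $v$ | $u$ |

In every row,

$$
w_t+u_t\le u+v+v\,1_{t-1<\delta(x)<t+3}.
$$

Take expectations and use $\mathbb Eu_t=L(g_t)\ge\inf L$. This gives

$$
R_1(g,r_t)\le\Delta(g)+\mathbb Ev+\mathbb E\big[v\,1_{t-1<\delta(x)<t+3}\big].
$$

The $k$ intervals $(t-1,t+3)$, for $t\in T$, are disjoint. For one of them, the last term is at most $\mathbb Ev/k$. ∎

## Appendix C. Proof of Theorem 5.2

**The task.** Labels and predictions lie in $[K]$, and $\psi(a,y)=1_{a=y}$. A prediction thus names the one label left out of a top-$(K-1)$ list. Set

$$
\gamma=\frac{k+1}{\Gamma}\ \ \text{(shielded)},\qquad \gamma=\frac{2k+3/2}{\Gamma}\ \ \text{(exposed)}.
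$$

In both cases $\gamma>1/2$.

Draw $p_1,\dots,p_K$ independently from $\{0,\dots,2k+1\}$. Each even value has probability $\varepsilon/(k+1)$, and each odd value has probability $(1-\varepsilon)/(k+1)$. Independently, draw $y$ uniformly from $[K]$.

Let $\operatorname{ev}(n)$ and $\operatorname{od}(n)$ be the even and odd members of $\{n,n+1\}$. The input $x=x(p,y)$ has coordinates

$$
x_y=\operatorname{ev}(p_y),\qquad x_l=\operatorname{od}(p_l)\quad(l\ne y).
$$

The point $w(p)=p+(\tfrac12,\dots,\tfrac12)$ lies in $B_\gamma(x(p,y))$ for every $y$. Adding the probabilities of adjacent values gives

$$
\begin{aligned}
\mathbb P[\operatorname{od}(p_l)=2i+1]&=\tfrac1{k+1}&&(0\le i\le k),\\
\mathbb P[\operatorname{ev}(p_l)=2i]&=\tfrac1{k+1}&&(1\le i\le k),\\
\mathbb P[\operatorname{ev}(p_l)=0]&=\tfrac{\varepsilon}{k+1}.
\end{aligned}\tag{4}
$$

**The pools.** For $\sigma\in[K]$, the shielded expert has cost

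$$
c(z)=\begin{cases}1/\varepsilon&\text{if }y=\sigma,\ x_\sigma=0,\\ 1&\text{if }y=\sigma,\ 2\le x_\sigma\le2k,\\ 0&\text{otherwise.}\end{cases}
$$

The exposed expert is the same, except that $1/\varepsilon$ is replaced by $1$ when $x'_\sigma>1/2$.

**Joint risk.** Use the constant model $\sigma$, and select it exactly when $x'_\sigma\le h$. Here $h=k+1$ in the shielded case and $h=1/2$ in the exposed case. In both cases $h=2k+2-\Gamma\gamma$. At radius $\Gamma\gamma$, the losses are as follows.

- If $y\ne\sigma$, both agents cost $0$.
- If $y=\sigma$ and $x_\sigma=2k+2$, the whole ball is deferred, at cost $0$.
- If $y=\sigma$ and $2\le x_\sigma\le2k$, both agents cost $1$.
- If $y=\sigma$ and $x_\sigma=0$, the loss is $1$. The shielded expert is never selected on this ball, and the exposed expert is selected only where it costs $1$.

By (4), the risk is $(k+\varepsilon)/(K(k+1))$.

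**Two-stage risk.** Fix $g$, $\sigma$ and a rejector $r$, and condition on $p_{-\sigma}=(p_l)_{l\ne\sigma}$. For $0\le i\le k$, let $p^i$ be the completion of $p_{-\sigma}$ with $p_\sigma=2i$. Put $z^{i,y}=(x(p^i,y),y)$.

These examples are distinct. By (4), each has conditional probability $1/(K(k+1))$, except for $z^{0,\sigma}$, which has $\varepsilon/(K(k+1))$.

Call $p_{-\sigma}$ *good* if $g(w(p^i))\ne\sigma$ for every $i$. Suppose it is good, and fix $i$.

- If $r$ selects the model at $w(p^i)$, then $z^{i,a}$ has loss at least $1$, where $a=g(w(p^i))\ne\sigma$.
- If $r$ defers there, then $z^{i,\sigma}$ has loss at least $1$ when $i\ge1$, and at least $1/\varepsilon$ when $i=0$. This also holds for the exposed expert, since $w(p^0)_\sigma=1/2$.

Each of the $k+1$ values of $i$ contributes at least $1/(K(k+1))$. The conditional risk is therefore at least $1/K$.

By a union bound and independence of the coordinates,

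$$
\mathbb P[p_{-\sigma}\text{ is not good}]\le\sum_{i=0}^k\mathbb P\big[g(w(p))=\sigma\mid p_\sigma=2i\big]\le\frac{k+1}{\varepsilon}\,\mathbb P\big[g(w(p))=\sigma\big].
$$

This bound does not depend on $r$, and the probabilities on the right sum to $1$ over $\sigma$. The average of $R_\gamma(g)$ over the pools is thus at least

$$
\frac1K\Big(1-\frac{k+1}{\varepsilon K}\Big)\ge\frac{1-\varepsilon}K.\qquad∎
$$

## Appendix D. Proof of Theorem 5.5

Write

$$
g=g_s,\qquad \alpha=\max\{1,\bar c(1+\lambda_+/\lambda_-)\},\qquad \kappa=\frac{\bar c}{\eta\lambda_-}.
$$

Fix a system $(g^\circ,r^\circ)$, and let $v(z)=\ell_\gamma(g^\circ,r^\circ,z)$.

**Step 1: reducing the scores to a label and a gap.** Let $h(x')\ge0$ be the difference between the two largest coordinates of $s(x')$. Replace $s(x')$ by the vector that equals $h(x')$ in coordinate $g(x')$ and zero elsewhere. Its margin for the label $y$ is

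$$
m_y=\begin{cases}h&\text{if }y=g,\\-h&\text{if }y\ne g.\end{cases}
$$

This is at least the corresponding margin of $s$. With $M(z)=\inf_{B_\gamma(x)}m_y$, we therefore have $\mathbb E\phi(M)\le\mathcal E_\phi(s)<\infty$. Since $\phi(m)\to\infty$ as $m\to-\infty$, the variable $M$ is finite almost surely.

**Step 2: moving the scores toward the joint system.** Where $r^\circ$ defers, set $(g',h')=(g,h)$. Where it selects the model, put $o=g^\circ(x')$ and set

$$
(g',h')=\begin{cases}(o,\max\{h,\eta\})&\text{if }g=o,\\(o,\eta-h)&\text{if }g\ne o,\ h\le\eta,\\(g,h-\eta)&\text{if }g\ne o,\ h>\eta.\end{cases}
$$

Define $m'_y$ and $M'$ from $(g',h')$ as in Step 1. They come from a Borel score function, so $\mathbb E\phi(M')\ge\mathcal E^*_\phi$.

Write $[t]=\min\{\max\{t,0\},\eta\}$, and let

$$
U(m)=m+[\eta-m],\qquad V(m)=m-[\eta+m].
$$

Both maps are continuous and nondecreasing, and $V(m)\le m\le U(m)$. Wherever $r^\circ$ selects the model,

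$$
m'_o=U(m_o),\qquad m'_y\ge V(m_y)\quad(y\ne o).\tag{5}
$$

To check (5), consider two cases.

- If $g=o$, then $m'_o=\max\{h,\eta\}=U(h)$. Every other label has $m'_y=-\max\{h,\eta\}=V(-h)$.
- If $g\ne o$, then $m'_o=\eta-h=U(-h)$ and $m'_g=h-\eta=V(h)$. Every remaining label has $m'_y=-|h-\eta|\ge-\max\{h,\eta\}=V(-h)$.

By convexity, $-\phi'\ge\lambda_-$ almost everywhere on $(-\infty,\eta)$, and $-\phi'\le\lambda_+$ almost everywhere on $(-\eta,\infty)$. If $U(m)\ne m$ then $U(m)\le\eta$, and if $V(m)\ne m$ then $V(m)\ge-\eta$. Hence

$$
\phi(U(m))-\phi(m)\le-\lambda_-[\eta-m],\qquad \phi(V(m))-\phi(m)\le\lambda_+[\eta+m].\tag{6}
$$

**Step 3: a rejector for $g$.** Draw $\theta$ uniformly from $(0,\eta)$. Let $r_\theta$ select the model exactly where

$$
r^\circ=0,\qquad g=g^\circ,\qquad h>\theta.
$$

Every prediction made by $(g,r_\theta)$ is then also made by $(g^\circ,r^\circ)$. We claim that

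$$
\mathbb E_\theta\,\ell_\gamma(g,r_\theta,z)+\kappa\big(\phi(M')-\phi(M)\big)\le\alpha\,v(z).\tag{7}
$$

*Case 1: the joint system predicts $y$ on all of $B_\gamma(x)$.* The system $(g,r_\theta)$ makes no wrong prediction on the ball. It defers at $x'$ only if $m_y(x')\le\theta$, which requires $M\le\theta$. Its expected loss is therefore at most $\bar c[\eta-M]/\eta$.

By (5), $M'=U(M)$. By (6), the second term of (7) is at most $-\bar c[\eta-M]/\eta$. The sum is at most $0$.

*Case 2: the joint system defers somewhere on the ball and makes no wrong prediction on it.* Then $v=c(z)$, and $\ell_\gamma(g,r_\theta,z)\le c(z)$. By (5), $M'\ge M$, so the second term is at most $0$.

*Case 3: the joint system makes a wrong prediction on the ball.* Then $v\ge1$. A wrong prediction by $(g,r_\theta)$ at $x'$ requires $m_y(x')<-\theta$, and hence $M<-\theta$. With probability $q=[\eta+M]/\eta$ we have $\theta\ge-M$, and the loss is then at most $\bar c$. Otherwise it is at most $\max\{v,\bar c\}$.

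By (5), $M'\ge V(M)$. By (6), the second term is at most $q\bar c\lambda_+/\lambda_-$. The left side of (7) is thus at most

$$
q\,\bar c\Big(1+\frac{\lambda_+}{\lambda_-}\Big)+(1-q)\max\{v,\bar c\}\le\alpha v,
$$

where we used $v\ge1$ and the definition of $\alpha$.

**Step 4: averaging.** Taking expectations in (7) gives

$$
R_\gamma(g)\le\mathbb E_\theta R_\gamma(g,r_\theta)\le\alpha R_\gamma(g^\circ,r^\circ)+\kappa\big(\mathcal E_\phi(s)-\mathcal E_\phi^*\big).
$$

Take the infimum over $(g^\circ,r^\circ)$. ∎

## Appendix E. Proof of Lemma 5.6

The sets in the suprema do not depend on $f$. Hence $\Phi_g$ is a nonnegative mixture of suprema of affine functions of $f$, and is convex.

Suppose $g\equiv y$ on the ball. The loss of $r_{f,\theta}$ is $c(z)$ if $f\le\theta$ somewhere on the ball, and $0$ otherwise. That event has probability $1-\inf_{B_\gamma(x)}f$.

Otherwise $g$ is wrong at some point of the ball. Both agents cost at least $c(z)$ there, because $\psi\ge1\ge c(z)$. Therefore

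$$
\ell_\gamma(g,r_{f,\theta},z)=c(z)+\int_{c(z)}^\infty 1\big\{\exists x'\in B_\gamma(x):f(x')>\theta,\ \psi(g(x'),y)>t\big\}\,dt.
$$

Averaging over $\theta$ gives $\Phi_g(f,z)$ in this case too.

This proves the identity, and with it $\mathcal F_g^*\ge R_\gamma(g)$. For the reverse inequality, take $f=1_{r=0}$ for an arbitrary rejector $r$. ∎

## Appendix F. Proofs of Propositions 5.8 and 5.9

Both proofs use the graph realization of Appendix A with $\Gamma=1$. Weights and risks are written before normalization.

### F.1 Proof of Proposition 5.8

Let $H$ be the union of the triangles $\{a_i,b_l,v_{il}\}$ for $i,l\in[N]$. Each $a_i$ carries a positive example of weight $2\bar c$, and each $b_l$ a negative example of weight $2\bar c$. Each $v_{il}$ carries one example of each label, both of weight $1$.

Given $g$, symmetry and averaging let us assume the following. For some $l$ and some $I\subseteq[N]$ with $|I|\ge N/2$, the model predicts $-$ at the witness of $\{a_i,b_l,v_{il}\}$ for all $i\in I$. Let the expert cost $\bar c$ on the examples at these $v_{il}$, and $0$ elsewhere.

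At each of these witnesses, selecting the model makes $a_i$ pay $1$, while deferring makes both examples at $v_{il}$ pay $\bar c$. Hence $R_\gamma(g)\ge2\bar c|I|\ge\bar cN$.

A joint system can predict $+$ on $\bigcup_{i\in I}B_\gamma(x_{v_{il}})$ and defer elsewhere. By (G2), only $b_l$ and the negative examples at these $v_{il}$ incur a loss, each equal to $1$. Thus $R^*_\gamma\le|I|+2\bar c$. Finally,

$$
\frac{2\bar c|I|}{|I|+2\bar c}\ge\frac{2\bar cN}{N+4\bar c}.\qquad∎
$$

### F.2 Proof of Proposition 5.9

**The task.** Choose $n$ with $A=2^n>4/\beta$, and take a complete binary tree with depths $0,\dots,n$. Each node $\nu$ gives two vertices. The vertex $u_\nu$ has label $3$. The vertex $v_\nu$ has label $2$ if $\nu$ is a right child, and label $1$ otherwise.

Let $H$ be the union of the pairs $\{u_\nu,v_\nu\}$ and the triangles $\{u_\nu,v_{\nu'},v_{\nu''}\}$, where $\nu',\nu''$ are the children of $\nu$. These are its maximal cliques, and labels within each are distinct.

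For $\nu$ at depth $j$, set

$$
q^*(v_\nu)=\tfrac23\,2^{-j},\qquad q^*(u_\nu)=1-\tfrac23\,2^{-j}.
$$

Then $q^*$ sums to $1$ on every maximal clique. Give the pair at $\nu$ the multiplier $\mu_C=A^j$, and the triangle below $\nu$ the multiplier $\mu_C=A^{j+1}$. Give each vertex $v$ the weight

$$
\omega(v)=q^*(v)\sum_{C\ni v}\mu_C.
$$

We have $\omega(v_\nu)\le\frac43 2^{-j}A^j$. Also $\omega(u_\nu)\ge A^{j+1}/3$ for $j<n$, and $\omega(u_\nu)\ge A^n/3$ for $j=n$. In all cases $\omega(u_\nu)/\omega(v_\nu)\ge A/4$, so

$$
\beta\,\omega(u_\nu)>\omega(v_\nu).\tag{8}
$$

**The cross-entropy optimum.** For scores $s$, let $q_s(v)$ be the infimum over $B_\gamma(x_v)$ of the softmax probability of the label of $v$. The adversarial cross-entropy risk is $-\sum_v\omega(v)\log q_s(v)$. By (G1), $q_s$ lies in the polytope

$$
\Big\{q\ge0:\ \sum_{v\in C}q(v)\le1\text{ for every maximal clique }C\Big\}.
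$$

By the definition of $\omega$, the point $q^*$ satisfies the KKT conditions for minimizing $-\sum_v\omega(v)\log q(v)$ over this polytope. Strict convexity makes it the unique minimizer.

Scores can approach this minimum. By (G2), the vertices whose balls contain $x'$ form a clique. Choose at $x'$ a probability vector that gives the label of each such vertex $v$ mass at least $q^*(v)$, and mix in an arbitrarily small uniform component.

By compactness and lower semicontinuity, every sufficiently near-optimal $s$ has $q_s$ close to $q^*$. In particular $q_s(v_{\rm root})>1/2$, so $g_s\equiv1$ on the ball of $v_{\rm root}$.

**The deferral risk.** Fix any rejector, and consider the witness of $\{u_\nu,v_\nu\}$. If the system predicts $3$ there, then $v_\nu$ pays $1$. Otherwise $u_\nu$ pays at least $\beta$. By (8), each pair contributes at least $\omega(v_\nu)$. At the root only the second alternative is possible. Hence

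$$
R_\gamma(g_s)\ge\sum_\nu\omega(v_\nu)+\big(\beta\,\omega(u_{\rm root})-\omega(v_{\rm root})\big).
$$

Always predicting $3$ has risk $\sum_\nu\omega(v_\nu)$. The last term is therefore a lower bound on $R_\gamma(g_s)-R_\gamma^*$, and it is positive by (8). ∎
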